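# Self-Similar Convergence of Primal-Dual Splitting for Dynamical Optimal Transport of Discrete Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Rantzer solve dynamical optimal transport of discrete time systems (dDOT) by running the Chambolle–Pock iteration in $L^2$. The optimal multiplier is a singular measure, so the iteration has no saddle point to converge to. We determine what it does instead. For a class of nonlinear, possibly underactuated systems with $m$ inputs, the multiplier iterates concentrate on the optimal feedback with an explicit self-similar profile. The error of the averaged objective is asymptotic to an explicit constant times $n^{-2/(m+2)}$, whatever the state dimension. The densities need only be bounded, and the optimal map need not be regular. As a consequence, moving one coordinate at a time improves the rate for quadratic transport on $[0,1]^d$ from $n^{-2/(d+2)}$ to $n^{-2/3}$.

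## I. Introduction

Steering a distribution through a discrete time system is a linear program over state-input measures [1], [2]. Wu and Rantzer [3] study its dual, a maximization over sub-solutions of the Bellman equation. For systems with full input, they represent the multiplier of the Bellman inequality by an $L^2$ density and apply the Chambolle–Pock algorithm [4]. Other systems, and the reliable extraction of a controller, are left for future work.

The convergence theorem of [4] presupposes a saddle point. One exists on every finite grid. In the continuum, however, the optimal multiplier lives on the graph of a feedback and has no density. This raises a question: *what does the algorithm do in the space in which it is formulated?*

Several lines of work come close. Jacobs, Léger, Li and Osher [5] obtain grid-independent upper bounds for averaged primal-dual iterates by comparison with smoothed minimizers. Chizat [6] develops this idea for gradient methods on measures with smooth objectives and gives lower bounds. Divergence of the Chambolle–Pock iteration on infeasible problems is studied in [7], [8].

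Separately, transport with a quadratic penalty of size $\delta$ has bias of order $\delta^{2/(d+2)}$ [9]. The sharp constant and the role of the Barenblatt profile were established in [10] and developed further in [11], [12]. Together, these results suggest an upper bound for averaged iterates. To our knowledge, none of them identifies the iterates of an unpenalized algorithm or gives its exact error.

This paper makes three contributions.

1. **Limit of the last iterate.** From any initialization, the rescaled multiplier converges strongly to a Barenblatt profile. Stopping after $n$ iterations with multiplier step $\sigma$ is asymptotically equivalent to a quadratic penalty of size $1/(\sigma n)$.
2. **Exact error.** We compute the leading error of the averaged primal and dual objectives. It is nonzero on every instance satisfying our assumptions.
3. **Underactuated systems.** The algorithm extends to $x_{k+1}=f_k(x_k)+B_ku_k$, and its exponent improves as the number of inputs decreases. It also yields a convergent controller.

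We claim no novelty for the static penalized asymptotics. Our comparison plans follow the strategy of [10], [11]: couple a marginal with itself and repair the remainder. We also use the proximal point metric of [13], and Minty's change of variables as in [14]. The main new argument is the moving comparison in Step 3 of the proof of Theorem 1.

*Notations and terminologies:* $\mathcal I[i,j]=\{i,\dots,j\}$, $r_+=\max\{r,0\}$, and $\omega_m$ is the volume of the unit ball of $\mathbb R^m$. Brackets $\langle\cdot,\cdot\rangle$ denote integration summed over time, and $\|\cdot\|$ is the corresponding $L^2$ norm. Densities are identified with measures and extended by zero. The constant $C$ may change from line to line.

## II. Theoretical foundations

Let $X\subset\mathbb R^d$ be compact. For $k\in\mathcal I[1,T-1]$, consider
$$x_{k+1}=F_k(x_k,u_k):=f_k(x_k)+B_ku_k,\qquad L_k(x,u)=\ell_k(x)+\tfrac12|u|^2 .$$
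Here $f_k$ is a $C^1$ diffeomorphism of a neighbourhood of $X$ onto its image, $B_k\in\mathbb R^{d\times m}$ has rank $m\ge1$, and $\ell_k\ge0$ is continuous. A constant input weight can be removed by a linear change of input.

Put $j_k=|\det Df_k|$. States are constrained to $X$, so the admissible pairs form the compact set
$$Z_k=\{(x,u)\in X\times\mathbb R^m:F_k(x,u)\in X\}.$$

Let $\mu_1,\mu_T$ be probability measures on $X$ with bounded densities $\rho_1,\rho_T$. Let $c(x,y)$ be the least cost of steering $x_1=x$ to $x_T=y$, and let $\mathcal K$ be the Kantorovich value for $c$. Define
$$(Kv)_k(x,u)=v_k(x)-v_{k+1}(F_k(x,u)),\qquad b=(\rho_1,0,\dots,0,-\rho_T).$$

A *plan* is a tuple of non-negative measures $\lambda_k$ on $Z_k$ such that $\langle Kv,\lambda\rangle=\langle b,v\rangle$ for all continuous $v$. Equivalently, there is an interpolation $\mu_1,\dots,\mu_T$ such that $\lambda_k$ has state marginal $\mu_k$ and $(F_k)_\#\lambda_k=\mu_{k+1}$.

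**Problem 1** (Primal). Minimize $\langle L,\lambda\rangle$ over plans.

**Problem 2** (Dual). Maximize $\langle b,v\rangle$ over bounded Borel $v$ with $Kv\le L$.

Problem 1 has value $\mathcal K$. Indeed, a plan glues into a random trajectory, and a coupling lifts to a plan by a measurable choice of optimal trajectories.

**Assumption H1:** $c$ is finite and continuous on $\operatorname{supp}\mu_1\times\operatorname{supp}\mu_T$.

**Assumption H2:** The interpolation $\{\mu_k\}$ of some optimal plan has densities $\rho_k\le M<\infty$.

Both hold trivially for static transport ($T=2$, $B_1=I$). Section IV verifies them for two further classes.

**Proposition 1.**

1) *Under H1, Problem 2 has a maximizer $v^*$, and $\langle b,v^*\rangle=\mathcal K$. Hence the slack $s:=L-Kv^*\ge0$ satisfies $\langle L,\lambda\rangle=\mathcal K+\langle s,\lambda\rangle$ for every plan.*

2) *Under H1–H2, the optimal plan is unique and has the form $\lambda_k^*=(\mathrm{Id}\times u_k^*)_\#\mu_k$. The map $S_k(x)=F_k(x,u_k^*(x))$ is injective on a Borel set $G_k$ with $\mu_k(G_k)=1$.*

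*Proof.* **Item 1).** Kantorovich duality gives continuous optimal potentials on the two supports, with $\varphi(x)-\psi(y)\le c(x,y)$. Let $M_0$ bound both from above. Set $v_T^*=\psi$ on $\operatorname{supp}\mu_T$ and $v_T^*=M_0$ elsewhere. Define
$$v_k^*(x)=\min\Big\{M_0,\ \inf_{u:(x,u)\in Z_k}\big[L_k(x,u)+v^*_{k+1}(F_k(x,u))\big]\Big\}.$$
These functions are bounded and lower semicontinuous, and $Kv^*\le L$. Since $L\ge0$, we have $v_1^*\ge\varphi$ on $\operatorname{supp}\mu_1$. Weak duality completes the argument.

**Item 2).** Fix $k$ and drop it from the notation. Choose linear coordinates on $\mathbb R^d$ in which $Bu=(u,0)$, and write
$$f(x)=(p,q),\qquad y=F(x,u)=(r,q),\qquad r=p+u.$$
Expanding $|u|^2$ gives $s=g_1(x)+g_2(y)-p\cdot r$, where $g_2(y)=\frac12|r|^2+v^*_{k+1}(y)$. Define the convex function
$$\phi_q(p)=\max\{p\cdot r-g_2(r,q):(r,q)\in X\},$$
which is jointly Borel in $(p,q)$. We have $g_1(x)\ge\phi_q(p)$ because $s\ge0$, and $g_2(y)\ge\phi_q^*(r)$ by conjugacy. Thus
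$$s(x,u)=g_1(x)+g_2(y)-p\cdot r\ \ge\ \phi_q(p)+\phi_q^*(r)-p\cdot r\ \ge0.\tag{1}$$

An optimal plan is concentrated on $\{s=0\}$, where $r\in\partial\phi_q(p)$. If its state marginal at time $k$ is $\mu_k$, Fubini's theorem forces $u=\nabla\phi_q(p)-p$ almost everywhere. Induction on $k$ gives uniqueness.

For almost every $q$, the map $\nabla\phi_q$ transports the section of the density of $f_\#\mu_k$ to the section of $\rho_{k+1}$. We use the following result of McCann [15, Section 4 and Appendix]; see also [16, Theorem 4.8].

> If the gradient of a convex function $\phi$ transports a density $\varrho$ to a density $\varrho'$, then at $\varrho$-almost every $p$ the function $\phi$ has an invertible Alexandrov Hessian $P$, the function $\phi^*$ has Alexandrov Hessian $P^{-1}$ at $\nabla\phi(p)$, and $\varrho(p)=\varrho'(\nabla\phi(p))\det P$.

At such points the functions have second order expansions and their subdifferentials have first order expansions. Let $G_k$ be a Borel set of full measure on which all this holds, $s(x,u^*(x))=0$, and $\rho_k(x),\rho_{k+1}(S_kx)>0$. Injectivity follows from $p=\nabla\phi_q^*(r)$. ∎

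For $x\in G_k$, let $H_k(x)$ be the Hessian of $\phi_q^*$ at $S_k(x)$. It replaces the matrix $I+B_k^\top\nabla^2v^*_{k+1}B_k$ of the smooth theory. McCann's identity reads
$$\det H_k(x)=j_k(x)\,\rho_{k+1}(S_kx)/\rho_k(x).$$
Define
$$a_k(x)=c_m\big[j_k(x)\rho_k(x)\rho_{k+1}(S_kx)\big]^{\frac1{m+2}},\qquad c_m=\frac12\Big(\frac{m+2}{\omega_m}\Big)^{\frac2{m+2}},$$
$$\Pi_k(x,\xi)=\Big(a_k(x)-\tfrac12\xi^\top H_k(x)\xi\Big)_+,\qquad \Theta=\sum_{k=1}^{T-1}\int a_k\,d\mu_k\in(0,\infty).$$
Off $G_k$, set $a_k$, $\Pi_k$ and $u_k^*$ to zero. Integration in polar coordinates gives, for almost every $x$,
$$\int\Pi_k\,d\xi=\rho_k,\qquad\int\Pi_k^2\,d\xi=\frac{4a_k\rho_k}{m+4},\qquad\int\tfrac12\xi^\top H_k\xi\;\Pi_k\,d\xi=\frac{m\,a_k\rho_k}{m+4}.\tag{2}$$

## III. Splitting algorithm

### A. The iteration and its limit

Let $\mathscr H=L^2(X)^T$ and $\mathscr G=\prod_kL^2(Z_k)$. The operator $K:\mathscr H\to\mathscr G$ is bounded, since $u$ is bounded on $Z_k$ and $j_k$ is bounded below. Its adjoint is $(K^*\lambda)_k=\lambda_k^--\lambda_{k-1}^+$, where
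$$\lambda_k^-(x)=\int\lambda_k(x,u)\,du,\qquad\lambda_k^+(y)=\int\frac{\lambda_k}{j_k}\big(f_k^{-1}(y-B_ku),u\big)\,du,$$
and $\lambda_T^-=\lambda_0^+=0$. Given $(v^0,\lambda^0)\in\mathscr H\times\mathscr G$, iterate
$$\begin{aligned}v^{n+1}&=v^n+\tau(b-K^*\lambda^n),\\ \lambda^{n+1}&=\big(\lambda^n+\sigma[K(2v^{n+1}-v^n)-L]\big)_+.\end{aligned}\tag{3}$$
For $B_k=I$, this is Algorithm 2 of [3] with extrapolation parameter one. Let $\bar v^n,\bar\lambda^n$ denote the averages of iterates $1,\dots,n$.

**Theorem 1.** *Assume H1–H2, and let $\tau,\sigma>0$ satisfy $\tau\sigma\|K\|^2<1$. Put $\varepsilon_n=(\sigma n)^{-1/(m+2)}$. For every initialization, the following hold as $n\to\infty$.*

1) *For each $k$,*
$$\varepsilon_n^m\,\lambda_k^n\big(x,u_k^*(x)+\varepsilon_n\xi\big)\longrightarrow\Pi_k(x,\xi)\quad\text{in }L^1\text{ and in }L^2\text{ of }X\times\mathbb R^m.$$
*In particular, $\lambda^n\to\lambda^*$ weakly as measures, while $\|\lambda^n\|^2\sim\frac4{m+4}\Theta\,\varepsilon_n^{-m}$.*

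2) *The averaged objectives satisfy*
$$\langle b,\bar v^n\rangle-\mathcal K\sim\Theta\,(\sigma n)^{-\frac2{m+2}},\qquad\langle L,\bar\lambda^n\rangle-\mathcal K\sim\frac{m+2}{m+4}\,\Theta\,(\sigma n)^{-\frac2{m+2}}.$$

3) *$\|K^*\lambda^n-b\|=o(\varepsilon_n)$.*

4) *If $\hat\lambda^n$ minimizes $\langle L,\lambda\rangle+\|\lambda\|^2/(2\sigma n)$ over plans in $\mathscr G$, then $\|\lambda^n-\hat\lambda^n\|=o(\|\lambda^n\|)$.*

5) *There is no saddle point in $\mathscr H\times\mathscr G$.*

The proof uses three lemmas, which are proved in the Appendix. The first provides exact plans with the right shape. Write
$$\Pi_k^\varepsilon(x,u)=\varepsilon^{-m}\,\Pi_k\big(x,(u-u_k^*(x))/\varepsilon\big).$$

**Lemma 1.** *There are plans $\gamma^\varepsilon\in\mathscr G$ such that, as $\varepsilon\to0$,*
$$\|\gamma^\varepsilon-\Pi^\varepsilon\|^2=o(\varepsilon^{-m}),\qquad\langle s,\gamma^\varepsilon\rangle\le\Big(\frac m{m+4}\Theta+o(1)\Big)\varepsilon^2.$$

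The slack can be degenerate in $u$ at a fixed state. It is never degenerate at a fixed *midpoint* $\zeta_k(x,u)=f_k(x)+\frac12B_ku$. To see this, take two pairs with the same midpoint. By (1) and Young's inequality for $(p,\tilde r)$ and $(\tilde p,r)$,
$$s_k(x,u)+s_k(\tilde x,\tilde u)\ge-(p-\tilde p)\cdot(r-\tilde r)=\tfrac14|u-\tilde u|^2.\tag{4}$$
In particular, $\zeta_k^*(x):=\zeta_k(x,u_k^*(x))$ is injective on $G_k$.

Set $\bar a_k(x,u)=a_k(x_0)$ if $\zeta_k(x,u)=\zeta_k^*(x_0)$ with $x_0\in G_k$, and $\bar a_k=0$ otherwise. This is a bounded Borel function of the midpoint.

**Lemma 2.** *The function $\beta^\varepsilon=(\varepsilon^{-m}\bar a-\varepsilon^{-m-2}s)_+\in\mathscr G$ satisfies*
$$\limsup_{\varepsilon\to0}\varepsilon^m\|\beta^\varepsilon\|^2\le\frac4{m+4}\Theta.$$

**Lemma 3.** *Along a sequence $\varepsilon\to0$, let $0\le g^\varepsilon\in\mathscr G$ satisfy $K^*g^\varepsilon\to b$, $\|g^\varepsilon\|^2=O(\varepsilon^{-m})$ and $\langle s,g^\varepsilon\rangle=O(\varepsilon^2)$. Then $\langle\bar a,g^\varepsilon\rangle\to\Theta$.*

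*Proof of Theorem 1.* Put
$$t_n=\sigma n,\qquad\alpha=\frac m{m+2},\qquad\theta=\frac\Theta{m+4},$$
so that $t_n^\alpha=\varepsilon_n^{-m}$ and $t_n^{\alpha-1}=\varepsilon_n^2$. Write $\gamma^n=\gamma^{\varepsilon_n}$ and $\beta^n=\beta^{\varepsilon_n}=(t_n^\alpha\bar a-t_ns)_+$. Lemma 1 and (2) give
$$\|\gamma^n\|^2=(4\theta+o(1))t_n^\alpha,\qquad t_n\langle s,\gamma^n\rangle\le(m\theta+o(1))t_n^\alpha.\tag{5}$$

**Item 1).** *Step 1) The two comparison families agree.* For $g\ge0$, the bound $\beta^n\ge t_n^\alpha\bar a-t_ns$ gives
$$\tfrac12\|g-\beta^n\|^2\le t_n\langle s,g\rangle+\tfrac12\|g\|^2-t_n^\alpha\langle\bar a,g\rangle+\tfrac12\|\beta^n\|^2.\tag{6}$$
Take $g=\gamma^n$ and use (5) with Lemmas 2 and 3. Since $m\theta+2\theta-\Theta+2\theta=0$,
$$\|\gamma^n-\beta^n\|^2=o(t_n^\alpha).\tag{7}$$

*Step 2) Energy estimates.* Let $w^n=v^n-v^*$, $z^n=(w^n,\lambda^n)$ and $\Delta^n=z^n-z^{n-1}$. By the step size condition,
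$$\|(w,\lambda)\|_*^2=\frac\sigma\tau\|w\|^2-2\sigma\langle Kw,\lambda\rangle+\|\lambda\|^2$$
defines an equivalent Hilbert norm. The positive part in (3) adds a function $\chi^n\ge0$ with $\chi^n\lambda^n=0$. Substitution gives, for $n\ge1$ and all $(w,\lambda)$,
$$\langle\Delta^n,(w,\lambda)\rangle_*=\sigma\langle b-K^*\lambda^n,w\rangle+\langle\sigma Kw^n-\sigma s+\chi^n,\lambda\rangle.\tag{8}$$

Let $\mathcal E(z,g)=\frac12\|z-(0,g)\|_*^2$, and test (8) with $z^n-(0,g)$. If $g\in\mathscr G$ is a plan, we obtain
$$\mathcal E(z^n,g)-\mathcal E(z^{n-1},g)+\tfrac12\|\Delta^n\|_*^2\le\sigma\langle s,g-\lambda^n\rangle.\tag{9}$$
For $g=0$, we obtain the identity
$$\mathcal E(z^n,0)-\mathcal E(z^{n-1},0)+\tfrac12\|\Delta^n\|_*^2=\sigma\langle b,w^n\rangle-\sigma\langle s,\lambda^n\rangle.\tag{10}$$

Set $D_n=\mathcal E(z^n,\gamma^n)$. Summing (9) with the fixed plan $\gamma^n$ and using (5),
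$$D_n+\frac12\sum_{i=1}^n\|\Delta^i\|_*^2+\sigma\sum_{i=1}^n\langle s,\lambda^i\rangle\le\big((m+2)\theta+o(1)\big)t_n^\alpha.\tag{11}$$
In particular, $\|z^n\|_*^2=O(t_n^\alpha)$.

Subtracting consecutive instances of (8) gives
$$\langle\Delta^{n+1}-\Delta^n,\Delta^{n+1}\rangle_*=\langle\chi^{n+1}-\chi^n,\lambda^{n+1}-\lambda^n\rangle\le0.$$
Hence $\|\Delta^n\|_*$ is non-increasing, and
$$\|K^*\lambda^n-b\|^2\le C\|\Delta^{n+1}\|_*^2\le\frac Cn\sum_{i=1}^n\|\Delta^i\|_*^2\longrightarrow0.\tag{12}$$

*Step 3) A moving comparison gives $D_n=o(t_n^\alpha)$.* Fix $\kappa\in(0,1)$. For large $N$, let $n=\lfloor\kappa N\rfloor$ and define
$$g^i=\gamma^n+\frac{i-n}{N-n}(\gamma^N-\gamma^n)\quad(n\le i\le N),\qquad\tilde\lambda=\frac1{N-n}\sum_{i=n+1}^N\lambda^i.$$
Each $g^i$ is a plan. Differences of plans lie in $\ker K^*$, so changing the comparison plan produces no term in $w$:
$$\mathcal E(z^i,g^i)-\mathcal E(z^i,g^{i-1})=\tfrac12\|g^i\|^2-\tfrac12\|g^{i-1}\|^2-\langle g^i-g^{i-1},\lambda^i\rangle.$$
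Add (9) at iteration $i$ with $g=g^{i-1}$, and sum over $i$:
$$\begin{aligned}D_N-D_n\le{}&(t_N-t_n)\max\{\langle s,\gamma^n\rangle,\langle s,\gamma^N\rangle\}+\tfrac12\|\gamma^N\|^2-\tfrac12\|\gamma^n\|^2\\&-\big\langle(t_N-t_n)s+\gamma^N-\gamma^n,\tilde\lambda\big\rangle.\end{aligned}\tag{13}$$

By (11) and (12), $\tilde\lambda$ satisfies the hypotheses of Lemma 3 with $\varepsilon=\varepsilon_N$. By (7), replacing $\gamma$ with $\beta$ in the last term of (13) costs $o(t_N^\alpha)$.

Now observe the pointwise identity
$$ts+(t^\alpha\bar a-ts)_+-t^\alpha\bar a=t\,(s-t^{\alpha-1}\bar a)_+.$$
Its right side is non-decreasing in $t$, because $\alpha<1$ and $\bar a\ge0$. Therefore
$$(t_N-t_n)s+\beta^N-\beta^n\ge(t_N^\alpha-t_n^\alpha)\,\bar a.$$
By Lemma 3, the last bracket in (13) is at least $\big((1-\kappa^\alpha)\Theta-o(1)\big)t_N^\alpha$.

Let $\bar D=\limsup D_N/t_N^\alpha$, which is finite by (11). Dividing (13) by $t_N^\alpha$ and using (5),
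$$(1-\kappa^\alpha)\bar D\le m\theta(1-\kappa)\kappa^{\alpha-1}-(m+2)\theta(1-\kappa^\alpha).$$
Divide by $1-\kappa^\alpha$ and let $\kappa\uparrow1$. This gives
$$\bar D\le m\theta/\alpha-(m+2)\theta=0.$$

*Step 4) The profile.* Step 3 and Lemma 1 give $\|\lambda^n-\Pi^{\varepsilon_n}\|^2=o(\varepsilon_n^{-m})$, which is the stated $L^2$ convergence. Testing (12) with $v=(1,\dots,1,0,\dots,0)$ shows that the mass of each $\lambda_k^n$ tends to $1$. This is also the mass of $\Pi_k$, so Scheffé's lemma gives $L^1$ convergence. The same reasoning applies to $\gamma^n$, and hence $\|\lambda^n-\gamma^n\|_{L^1}\to0$.

**Item 2).** Step 4 and Lemma 3 for $\gamma^n$ give $\langle\bar a,\lambda^n\rangle\to\Theta$. Together with (5), (7) and Step 3, this yields
$$t_n\langle s,\lambda^n\rangle\ge t_n^\alpha\langle\bar a,\lambda^n\rangle-\langle\beta^n,\lambda^n\rangle=(m\theta+o(1))t_n^\alpha.$$
Since $\sigma\sum_{i\le n}t_i^{\alpha-1}\sim t_n^\alpha/\alpha$ and $m/\alpha=m+2$, the slack term alone exhausts the right side of (11). Thus
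$$\sigma\sum_{i=1}^n\langle s,\lambda^i\rangle\sim(m+2)\theta\,t_n^\alpha,\qquad\sum_{i=1}^n\|\Delta^i\|_*^2=o(t_n^\alpha).\tag{14}$$
Step 3 also gives $\mathcal E(z^n,0)\sim2\theta t_n^\alpha$. Summing (10), we find
$$t_n\big(\langle b,\bar v^n\rangle-\mathcal K\big)\sim(m+4)\theta\,t_n^\alpha=\Theta\,t_n^\alpha.$$

For the primal objective, (3) gives
$$\langle L,\bar\lambda^n\rangle-\mathcal K=\langle s,\bar\lambda^n\rangle+\frac{\langle v^*,w^1-w^{n+1}\rangle}{\tau n}.$$
The last term is $O(t_n^{\alpha/2-1})=o(\varepsilon_n^2)$, and (14) concludes.

**Item 3).** Combine (12) and (14).

**Item 4).** Among plans in $\mathscr G$, $\hat\lambda^n$ minimizes the sum of the first two terms on the right of (6). Comparison with $\gamma^n$ shows that Lemma 3 and Step 1 apply to it. So $\hat\lambda^n$ and $\lambda^n$ are both within $o(t_n^{\alpha/2})$ of $\beta^n$.

**Item 5).** The multiplier of a saddle point would minimize the cost over plans in $\mathscr G$. By Lemma 1 its cost would be $\mathcal K$. But the only optimal plan is singular. ∎

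**Remark 1.** The dual objective approaches $\mathcal K$ from above, and its leading error does not depend on $\tau$. The ratio of the two errors depends only on $m$. The leading term can therefore be removed without knowing $\Theta$:
$$\tfrac{m+4}2\langle L,\bar\lambda^n\rangle-\tfrac{m+2}2\langle b,\bar v^n\rangle=\mathcal K+o(\varepsilon_n^2).$$

**Remark 2.** Theorem 1 concerns fixed step sizes. If $n$ is known in advance, the steps can be balanced as in [5]. Take $\sigma=n^{m/(m+4)}$ with $\tau\sigma$ fixed. Then $\mathcal E(z^0,\gamma^n)=O(\sigma^2+t_n^\alpha)=O(t_n^\alpha)$, and (9)–(10) bound the averaged dual error by $O(n^{-4/(m+4)})$.

### B. Extracting a controller

As noted in [3], minimizing against an approximate value function may give a poor controller. The multiplier provides an alternative.

**Corollary 1.** *Under the assumptions of Theorem 1:*

1) *Any measurable coordinatewise median $\hat u_k^n(x)$ of $\lambda_k^n(x,\cdot)$ satisfies $(\hat u_k^n-u_k^*)/\varepsilon_n\to0$ in $\mu_k$-measure.*

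2) *Start from $\mu_1$ and draw $u_k$ with density proportional to $\lambda_k^n(x_k,\cdot)$, discarding the particle if this section vanishes. The terminal distribution is within $o(\varepsilon_n)$ of $\mu_T$ in total variation.*

*Proof.* Every subsequence has a further subsequence along which the rescaled sections converge in $L^1(d\xi)$ for almost every $x$. For $x\in G_k$, each coordinate of $\Pi_k(x,\cdot)$ has the unique median $0$. This proves 1).

The transition kernel in 2) maps $(\lambda_k^n)^-$ to $(\lambda_k^n)^+$ and does not increase $L^1$ distances. The terminal error is thus at most $\|K^*\lambda^n-b\|_{L^1}=o(\varepsilon_n)$. ∎

## IV. Linear systems and systems with full input

We now verify the assumptions. The first case below is a discrete time relative of the interpolation estimates in [17]. The second uses the Lipschitz graph argument of Mather theory; compare [18].

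**Proposition 2.** *For bounded $\rho_1,\rho_T$, Assumptions H1–H2 hold in each of the following cases.*

1) *$f_k(x)=A_kx$ with $A_k$ invertible, and $\ell_k(x)=\frac12x^\top Q_kx$ with $Q_k\ge0$. For each $k\in\mathcal I[1,T]$, the system is controllable on $\mathcal I[1,k]$ or on $\mathcal I[k,T]$. The set $X$ contains the unconstrained optimal trajectories between the two supports.*

2) *$B_k=I$, $X$ is convex, and $f_k,\ell_k$ are $C^2$ near $X$. For some optimal plan, $\mu_2,\dots,\mu_{T-1}$ have supports in the interior of $X$.*

For a controllable time-invariant system, the controllability condition in 1) holds once $T$ is at least twice the controllability index.

*Proof.* **Item 1).** On the supports, $c$ agrees with the unconstrained cost, which we also denote by $c$. It is a quadratic form
$$c(x,y)=c(x,0)+c(0,y)-x^\top\Gamma y,$$
so H1 holds.

The matrix $\Gamma$ is invertible. Indeed, suppose $\Gamma y=0$. The optimal trajectory from $0$ to $y$ has costates satisfying
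$$p_k=Q_kx_k+A_k^\top p_{k+1},\qquad u_k=-B_k^\top p_{k+1},\qquad p_1=\nabla_xc(0,y)=0.$$
Induction gives $x_k=p_k=0$ for all $k$, so $y=0$. By Brenier's theorem, the optimal coupling therefore satisfies $x=\nabla\psi(\Gamma y)$ for a convex $\psi$.

Suppose the system is controllable on $\mathcal I[1,k]$. Let $c_k$ be the unconstrained cost on that interval and $\Gamma_k$ its cross matrix. Along an optimal trajectory from $x$ to $y$, the function $c_k(\cdot,x_k)-c(\cdot,y)$ is minimal at $x$. Differentiating,
$$\Gamma_kx_k=\Gamma y+Wx,\qquad\text{where }\ \tfrac12x^\top Wx=c_k(x,0)-c(x,0).$$
We have $W\ge0$, since resting at the origin is free.

The map $\eta\mapsto\eta+W\nabla\psi(\eta)$ is injective. If $\delta\eta+W\delta x=0$ and $\delta\eta\cdot\delta x\ge0$, then $W\delta x=0$ and so $\delta\eta=0$. Its Jacobian $\det(I+W\nabla^2\psi)$ is at least one almost everywhere. By the area formula, $\Gamma_kx_k$ has a bounded density. Hence $\Gamma_k$ is invertible and $\rho_k$ is bounded.

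If the system is controllable on $\mathcal I[k,T]$, exchange the roles of $x$ and $y$.

**Item 2).** The cost $c$ is a minimum of a continuous function over $X^{T-2}$, so H1 holds. Fix $1<k<T$, and consider trajectories with zero slack and $x_k\in\operatorname{supp}\mu_k$. For all $z\in X$,
$$v_{k-1}^*(x_{k-1})-L_{k-1}\big(x_{k-1},z-f_{k-1}(x_{k-1})\big)\le v_k^*(z)\le L_k\big(z,x_{k+1}-f_k(z)\big)+v_{k+1}^*(x_{k+1}).$$
Both bounds are uniformly $C^2$ in $z$, and they touch at the interior point $x_k$. Thus
$$|v_k^*(z)-v_k^*(x_k)+u_{k-1}\cdot(z-x_k)|\le C|z-x_k|^2.$$
Comparing two such trajectories at $z=x_k$ and $z=x_k+h$ gives
$$|(u_{k-1}-\tilde u_{k-1})\cdot h|\le C\big(|h|^2+|x_k-\tilde x_k|^2\big)$$
for all $h$ in a fixed ball.

It follows that $f_{k-1}(x_{k-1})=x_k-u_{k-1}$ is a Lipschitz function of $x_k$. Lipschitz maps increase volume by a bounded factor, so a bound on $\rho_{k-1}$ implies $\mu_k(E)\le C|E|$ for Borel $E$. Induction proves H2. ∎

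## V. Example: one coordinate at a time

Let $X=[0,1]^d$ and $\rho_1,\rho_T\le M$. The usual formulation of the Wasserstein distance $W_2$ has one step and $m=d$. Its averaged error is therefore of exact order $n^{-2/(d+2)}$.

Consider instead $T=2d+1$, $\ell_k=0$, and the single input system
$$x_{k+1}=x_k+e_{i(k)}u_k,$$
where $e_{i(k)}$ runs twice through the standard basis $e_1,\dots,e_d$. Coordinatewise formulations were used in [19] to reduce the number of variables. Theorem 1 shows that they also change the convergence exponent.

**Corollary 2.** *For this system and any $\tau,\sigma>0$ with $4\tau\sigma<1$,*
$$4\langle b,\bar v^n\rangle-W_2^2(\mu_1,\mu_T)\sim4\Theta\,(\sigma n)^{-2/3},\qquad0<4\Theta\le6\,d\,M^{4/3}.$$

*Proof.* Each sweep covers half of the displacement. Hence $c(x,y)=\frac14|x-y|^2$ and optimal trajectories stay in the cube, so Proposition 2 applies. The admissible inputs at each state form an interval of length one, so $\|K\|\le2$. It remains to bound $\Theta$.

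The measure $\mu_{d+1}$ is the displacement midpoint, whose density is at most $M$ [15]. Each sweep thus realizes a Brenier map $\nabla\phi$ between densities $\varrho,\varrho'\le M$. Write $P=\nabla^2\phi$, which is positive definite $\varrho$-almost everywhere.

After the coordinates $J=\{1,\dots,i\}$ have moved, the state is $(\nabla_J\phi(x),x_{J^c})$. By Proposition 1, this map is injective on a set of full measure. The area formula and Fischer's inequality bound the density at that state by
$$\frac{\varrho(x)}{\det P_J}=\frac{\varrho'(\nabla\phi(x))\det P}{\det P_J}\le M\det P_{J^c},$$
where $P_J$ and $P_{J^c}$ are principal submatrices.

For fixed $x_J$, the map $x_{J^c}\mapsto\nabla_{J^c}\phi$ is injective where $P>0$, and it takes values in a unit cube. A second use of the area formula gives
$$\int\rho_k\,d\mu_k\le M^2\int_{\{\varrho>0\}}\det P_{J^c}\,dx\le M^2.$$
Hölder's inequality now yields $\Theta\le2d\,c_1M^{4/3}$, and $8c_1=4(3/2)^{2/3}<6$. ∎

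This is an asymptotic statement about the number of iterations. A grid implementation still needs storage exponential in $d$.

## VI. Conclusion

The splitting algorithm for dDOT has no saddle point in $L^2$, yet its multipliers converge to the optimal plan with an explicit profile. The exponent of its error is set by the number of inputs alone.

Three questions remain open here. We have not proved convergence of the unaveraged value functions $v^n$. We give no bound on when the asymptotic regime begins. Finally, state-dependent input matrices and non-quadratic input costs would require new versions of Proposition 1 and Lemmas 1–3.

## VII. Appendix

Each proof treats one time $k$ at a time. We drop the index and use the coordinates from the proof of Proposition 1.

### Proof of Lemma 1

Write $\rho=\rho_k$, $\rho'=\rho_{k+1}$ and $Y=S(G)$. For $y=(r,q)\in Y$, let $\pi(y)=\nabla\phi_q^*(r)$. This is the $p$-coordinate of $f(S^{-1}y)$.

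*Step 1) Symmetric perturbations.* Call $g\ge0$ on $\mathbb R^d\times\mathbb R^m$ *symmetric* if $g(y,h)=g(y+Bh,-h)$ and $g$ vanishes unless $y,y+Bh\in Y$. For $x\in G$, define
$$\gamma[g]\big(x,u^*(x)+h\big)=\frac{\rho(x)}{\rho'(Sx)}\,g(Sx,h).$$
This is a density on $Z$, under which $(Sx,h)$ has density $g$.

If $\int g(y,h)\,dh=\rho'(y)$, then $\gamma[g]$ has state marginal $\mu_k$. By symmetry, the next state $Sx+Bh$ has law $\mu_{k+1}$. Making such a choice for every $k$ therefore produces a plan.

By the equality in (1), exchanging the destinations $y$ and $y+Bh$ of two optimal transitions creates total slack $h\cdot(\pi(y+Bh)-\pi(y))$. Thus, for every symmetric $g$,
$$\int s\,\gamma[g]=\frac12\iint h\cdot\big(\pi(y+Bh)-\pi(y)\big)\,g(y,h)\,dy\,dh.\tag{15}$$

*Step 2) The main part.* Fix $\delta\in(0,1)$. By Egorov's theorem, there is a Borel set $Y_\delta\subset Y$ with $\mu_{k+1}(Y_\delta)\ge1-\delta$ such that $H(S^{-1}y)^{-1}$ is bounded on $Y_\delta$ and
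$$\pi(y+Bh)-\pi(y)=H(S^{-1}y)h+o(|h|)$$
uniformly for $y\in Y_\delta$ and $y+Bh\in Y$. Put
$$\Phi(y,\xi)=1_{Y_\delta}(y)\,\frac{\rho'(y)}{\rho(S^{-1}y)}\,\Pi(S^{-1}y,\xi),$$
and apply the Metropolis rule:
$$g^0(y,h)=\varepsilon^{-m}\min\{\Phi(y,h/\varepsilon),\ \Phi(y+Bh,h/\varepsilon)\}.$$
Since $\Phi$ is even in $\xi$, the function $g^0$ is symmetric. Moreover, $\int g^0\,dh\le\rho'$ and $\gamma[g^0]\le\Pi^\varepsilon$.

The mass of $g^0$ is $\iint\min\{\Phi(y,\xi),\Phi(y+\varepsilon B\xi,\xi)\}\,dy\,d\xi$. By continuity of translations in $L^1$, it tends to $\mu_{k+1}(Y_\delta)$. For small $\varepsilon$ the missing mass is thus at most $2\delta$, and
$$\|\Pi^\varepsilon-\gamma[g^0]\|^2\le2\delta\|a\|_\infty\,\varepsilon^{-m}.$$
Where $g^0>0$, we have $|h|\le C_\delta\varepsilon$. Hence (15) and (2) give
$$\int s\,\gamma[g^0]\le\varepsilon^2\Big(\frac m{m+4}\int a\,d\mu_k+o(1)\Big).$$

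*Step 3) The remainder.* Let $e=1_Y(\rho'-\int g^0\,dh)$, so that $0\le e\le\rho'$ and $\int e\le2\delta$. Tile $\mathbb R^m$ by cubes of side $\delta^{-1/4}\varepsilon$. Partition $Y$ into cells according to the cube containing $r+\pi(y)$. This quantity is bounded, so for small $\varepsilon$ there are at most $C\delta^{m/4}\varepsilon^{-m}$ cells.

For $y$ in a cell $Q$, put
$$\bar e(y)=\int(e1_Q)(y+Bh)\,dh,\qquad g^1(y,h)=\frac{e(y)\,(e1_Q)(y+Bh)}{\bar e(y)},$$
with $g^1=0$ where $\bar e=0$. Within a cell, $\bar e$ depends only on $q$. So $g^1$ is symmetric, and $\int g^1\,dh=e$ almost everywhere.

Applying $h\cdot h'\le\frac14|h+h'|^2$ in (15) gives
$$\int s\,\gamma[g^1]\le m\sqrt\delta\,\varepsilon^2.$$
Using $\rho\le M$ and $e\le\rho'\le M$,
$$\|\gamma[g^1]\|^2=\int_Y\frac{\rho(S^{-1}y)}{\rho'(y)}\int g^1(y,h)^2\,dh\,dy\le M^2\sum_Q\int_{Q\cap\{\bar e>0\}}\frac e{\bar e}\,dy\le C\delta^{m/4}\varepsilon^{-m}.$$
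For the last bound, note that $e/\bar e$ integrates to at most one over each $q$-section of a cell, and $q$ ranges over a bounded set.

The density $\gamma[g^0+g^1]$ has the required marginals. The constants in Step 3 do not depend on $\delta$, so letting $\delta=\delta(\varepsilon)\to0$ sufficiently slowly proves the lemma. ∎

### Proof of Lemma 2

Use the variables $(\zeta,u)$, for which $d\zeta\,du=j(x)\,dx\,du$. Only midpoints $\zeta=\zeta^*(x_0)$ with $x_0\in G$ contribute. Write $u=u^*(x_0)+\varepsilon\xi$. Relative to the optimal transition at $x_0$, the coordinate $p$ moves by $-\varepsilon\xi/2$ and $r$ moves by $\varepsilon\xi/2$.

Let $H=H(x_0)$ and $\Lambda=\frac12(I+H^{-1})$. Expanding (1) to second order,
$$\varepsilon^{-2}s\ge\tfrac18\xi^\top(H^{-1}+H+2I)\xi+o(1)=\tfrac12(\Lambda\xi)^\top H(\Lambda\xi)+o(1).$$
By (4), we also have $\varepsilon^{-2}s\ge|\xi|^2/4$. This supplies the majorant $C(\|a\|_\infty-|\xi|^2/4)_+^2$, which is integrable because $\zeta$ is bounded. The reverse Fatou lemma and continuity of $j$ give
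$$\limsup_{\varepsilon\to0}\varepsilon^m\|\beta_k^\varepsilon\|^2\le\int_{\zeta^*(G)}\int\Pi(x_0,\Lambda\xi)^2\,d\xi\,\frac{d\zeta}{j(x_0)}.$$

On each $q$-section of $f(G)$, the map $p\mapsto\frac12(p+\nabla\phi_q(p))$ is injective and has derivative $\Lambda$ at every point. The area formula therefore gives $d\zeta=j(x_0)\det\Lambda\,dx_0$. After the substitution $\xi\mapsto\Lambda\xi$, the right side equals $\iint\Pi^2\,d\xi\,dx_0$. Sum over $k$ and use (2). ∎

### Proof of Lemma 3

Testing $K^*g^\varepsilon\to b$ with $(1,\dots,1,0,\dots,0)$ bounds the masses. Testing with continuous functions shows that every weak limit is a plan. Moreover,
$$\langle L,g^\varepsilon\rangle=\langle s,g^\varepsilon\rangle+\langle v^*,K^*g^\varepsilon\rangle\to\mathcal K.$$
By Proposition 1, $g^\varepsilon\to\lambda^*$ weakly.

Let $E\subset\mathbb R^d$ be Borel and $R>0$. By (4), the set $\{\zeta\in E,\ s\le R\varepsilon^2\}$ has volume at most $CR^{m/2}\varepsilon^m|E|$. The Markov and Cauchy–Schwarz inequalities give
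$$\int_{\{\zeta\in E\}}g_k^\varepsilon\le\frac CR+CR^{m/4}|E|^{1/2}.$$
The densities of $\zeta_\#g_k^\varepsilon$ are thus uniformly integrable. By the Dunford–Pettis theorem, they converge to $\zeta_\#\lambda_k^*$ against all bounded Borel functions. Since $\bar a_k$ is such a function of $\zeta$,
$$\langle\bar a,g^\varepsilon\rangle\to\langle\bar a,\lambda^*\rangle=\Theta.\qquad∎$$
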